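# Tight Regret Bounds for Allocating a Divisible Resource with a Single Anytime Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Chen and Li (2023), a unit of resource is split among $K$ arms in each of $T$ periods, and a share $A$ given to arm $i$ returns $A\mu_i+A^b\xi$. For $b\ge 1/2$, the known bounds on the worst-case regret are $\Omega(K^{1-b}\sqrt T)$ and $O(K^{1-b}\sqrt{T/(1-b)}\,\log T)$. We improve both and show that the minimax regret is
$$\Theta\Big(K^{1-b}\sqrt{T\min\{1/(1-b),\ \log K\}}\Big),$$
with constants independent of $b\in[1/2,1]$, $K$ and $T$. The algorithm does not need to know $T$. For each fixed $b\in(1/2,1)$, the same algorithm has gap-dependent regret of order $(\sum_{i\ne i^*}\Delta_i^{-p})^{1/p}$, where $p=1/(2-2b)$. We prove a matching lower bound for every gap vector, and extend both bounds to every finite horizon. This answers the question of Chen and Li whether one algorithm can be optimal in both senses.

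**Keywords:** divisible resource allocation, minimax regret, gap-dependent regret, Tsallis entropy

## 1 Introduction

We begin with three situations in which a budget is split repeatedly among options of unknown quality.

**Example 1 (Advertising).** A retailer spreads a daily budget over several channels. A channel that receives little money still reports sales, but its sales per dollar are measured imprecisely.

**Example 2 (Computing Time).** A cluster shares each night's processor time among randomized search routines. The operator wants as many solved cases as possible and learns the success rates only by running the routines.

**Example 3 (Crop Planting).** Each season a farm divides its land among seed varieties. A small plot costs little and gives a noisy estimate of the yield per acre.

In each case the size of a share sets both its expected payoff and the accuracy of the feedback. Chen and Li (2023) model this by the reward $A\mu_i+A^b\xi$. For $b\le1/2$ they show that the regret rates are those of the stochastic multi-armed bandit. For $b>1/2$ they give an elimination algorithm with worst-case regret $O(K^{1-b}\sqrt{T/(1-b)}\,\log T)$, and a separate $\epsilon$-greedy algorithm whose regret is bounded in $T$. We determine the optimal regret in this second regime. Write
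$$q=2-2b,\qquad p=\frac1q,\qquad L=\min\Big\{\frac1{1-b},\ 3+\log K\Big\}.$$

First, we show that the minimax regret is $\Theta(K^{1-b}\sqrt{LT})$ with universal constants (Theorems 1 and 2). The upper bound removes the factor $\log T$ and stays finite as $b\to1$. The lower bound gains a factor $\sqrt L$. The rate moves continuously from $\sqrt{KT}$ at $b=1/2$ to $\sqrt{T\log K}$ at $b=1$.

Second, we show that the gap-dependent regret is governed by the $\ell_p$ norm of the inverse gaps (Theorems 6 and 7). No gap-dependent lower bound was known for $b>1/2$, and the known upper bound is at least cubic in the inverse gaps. At $b=3/4$, for example, that bound is of order at least $K^{3/2}\sum_i\Delta_i^{-5}$, while the optimal order is $(\sum_i\Delta_i^{-2})^{1/2}$.

Third, one anytime algorithm attains all of these bounds. It follows a regularized leader on time-weighted observations, gives each arm a random handicap, and restarts when an observable regret budget runs out.

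*Table 1: Regret bounds for $\sigma=1$, means in $[0,1]$ and $T\ge K$, with universal constants omitted. The last column assumes $b>1/2$, a unique best arm and an unbounded horizon. There, $m>1/(2b-1)$ is an integer.*

| | Gap-independent | Gap-dependent |
|---|---|---|
| Chen and Li, upper | $K^{1-b}\sqrt{T/(1-b)}\,\log T$ | $\sum_i(16mK^{q})^m\Delta_i^{1-2m}$ |
| Chen and Li, lower | $K^{1-b}\sqrt T$ | none |
| This paper, upper | $K^{1-b}\sqrt{LT}$ | $\frac{L}{2b-1}\lVert 1/\Delta\rVert_p$ |
| This paper, lower | $K^{1-b}\sqrt{LT}$ | $\frac{1}{2b-1}\lVert 1/\Delta\rVert_p$, times $L$ for equal gaps |

### 1.1 Related Work

The closest work is Chen and Li (2023), and we know of no later improvement for their model. We use their observation that a share $A$ carries information proportional to $A^{2-2b}$. Other work on divisible resources treats Bernoulli or censored rewards (Lattimore et al., 2014; Dagan and Crammer, 2018; Bachoc et al., 2025; Montanari et al., 2026).

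The endpoints of our range are classical. For bandits, see Lai and Robbins (1985), Audibert and Bubeck (2009), and the finite-time bounds of Lattimore (2015a, 2018). For full feedback, see Mourtada and Gaïffas (2019). We claim no new rates at these endpoints. Eldowa et al. (2023) and Chen, He and Zhang (2023) obtain tight rates for a different interpolation between them, through feedback graphs. Letting the Tsallis exponent depend on $\log K$ follows Eldowa et al.

Our algorithm borrows several known ideas:

- Tsallis regularization is due to Audibert and Bubeck (2009) and Abernethy et al. (2015).
- Dropping one arm from the stability term, and trading the rest against the gaps, follows Zimmert and Seldin (2021). Rouyer and Seldin (2020) obtain bounded regret this way when exploration is decoupled from exploitation. Our Lemma 3 is a sub-Gaussian version of standard stability estimates (see Ito et al., 2024).
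- Random perturbations and the be-the-leader argument appear in Kalai and Vempala (2005).
- Doubling on an observed quantity appears in Cesa-Bianchi et al. (2007).
- Lattimore (2015b) biases arms deliberately. His lower bound, which trades the regret on one instance against the regret on its neighbors, is the model for Theorem 6.

The parts we believe to be new are the $\ell_p$ complexity, the averaging argument of Proposition 4, and the tie-breaking estimate of Lemma 9.

## 2 Problem Formulation

There are $K\ge2$ arms with unknown means $\mu\in[0,\infty)^K$. In period $t$ the decision maker picks $A_t$ in the probability simplex of $\mathbb R^K$. She then observes and collects
$$Y_{ti}=A_{ti}\mu_i+A_{ti}^b\xi_{ti},\qquad i\in[K].$$
The noises are independent and $\sigma$-sub-Gaussian, meaning $\mathbb E e^{\lambda\xi_{ti}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The parameters $\sigma>0$ and $b\in[1/2,1]$ are known.

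**Policy.** A policy chooses $A_t$ from past observations and, possibly, its own randomness. It is *anytime* if it does not use $T$. Our lower bounds hold for all policies, including those that know $T$.

**Regret.** Fix a best arm $i^*$. Let $\Delta_i=\mu_{i^*}-\mu_i$, $\Delta_{\max}=\max_i\Delta_i$ and $S_{ti}=\sum_{s\le t}A_{si}$. The regret is
$$R_\pi(T,\mu)=\sum_{i}\Delta_i\,\mathbb E[S_{Ti}].$$
It is nondecreasing in $T$, and $R_\pi(\infty,\mu)$ denotes its limit.

**Conventions.** The letter $C$ denotes a universal constant that may change from line to line. Logarithms are natural, and $1/0=\infty$. Norms of vectors built from the gaps run over $i\ne i^*$. In lower bounds with $b=1$, we reveal $\mu_i+\xi_{ti}$ even when $A_{ti}=0$. This only helps the policy, and it corresponds to $0^0=1$. We often use
$$L\ge2,\qquad 1-b\le 1/L,\qquad K^{1-b}\le K^{1/L}\le eK^{1-b}.\tag{1}$$

**A Toy Calculation.** The following is motivation only. Let $\sigma=1$ and aim for regret $F$. Arm $i$ might in fact be best by a margin $\Delta_i$, so it must be tested by time $F/\Delta_i$. The test needs information $\Delta_i^{-2}$. A constant share $a_i$ supplies this if $(F/\Delta_i)a_i^q=\Delta_i^{-2}$, that is, if $a_i=(F\Delta_i)^{-p}$. The test then costs regret $a_iF$. These costs total at most $F$ exactly when $F\ge\|1/\Delta\|_p$.

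## 3 Gap-independent Regret Bound

### 3.1 Lower Bound

Let $e_i$ be the $i$th unit vector.

**Theorem 1.** *Let $\xi_{ti}\sim N(0,\sigma^2)$, $T\ge1$, and $0<d\le\frac18\sigma K^{1-b}\sqrt{L/T}$. Every policy satisfies*
$$\max_{i\in[K]}R_\pi(T,de_i)\ge Td/50.$$
*In particular, the worst-case regret is at least $\frac1{400}\sigma K^{1-b}\sqrt{LT}$.*

The factor $\sqrt L$ has a simple source. To raise an arm's information rate by a constant factor, the policy must multiply its share by about $e^p$. Only a fraction of about $e^{-p}$ of the arms can be favored in this way. Selecting them takes evidence of order $\min\{p,\log K\}$, whereas a two-point argument accounts only for a constant amount.

### 3.2 Algorithm for the Gap-independent Case

**Mean Estimator.** We use the unbiased observations $Z_{ti}=Y_{ti}/A_{ti}=\mu_i+A_{ti}^{b-1}\xi_{ti}$. They receive linearly increasing weights, so that early observations made with tiny shares fade.

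**Algorithm.** For $x$ in the simplex, define
$$\psi(x)=L\Big(\sum_ix_i^{1-1/L}-1\Big),\qquad Q(x)=\sum_ix_i^{1-1/L}-\max_ix_i^{1-1/L}.$$
Then $0\le\psi(x)\le LQ(x)$ and $Q(x)\le K^{1/L}$. Set
$$\bar\sigma=\sigma\sqrt L,\qquad n_0=\lceil400(1+\log K)\rceil,\qquad F_*=\bar\sigma K^{1/L}\sqrt{n_0},\qquad \gamma_n=\frac{\sigma n^{3/2}}{\sqrt L}.$$
By (1), $F_*\le C\sigma K^{1-b}\sqrt{L\log K}$.

The algorithm proceeds in *runs*. Each run has a budget $F$ and its own clock $n$, which starts at $n_0$.

> **Algorithm 1: Regularized Leader with Random Handicaps**
>
> 1. In period one, give $1/K$ to every arm. Set $F=F_*+\max_iZ_{1i}-\min_iZ_{1i}$.
> 2. Start a run. Draw independent handicaps $B_1,\dots,B_K$ with $\mathbb P(B_i\le uF)=u^L$ for $u\in[0,1]$. Set $G_{n_0-1}=0$, $V_{n_0-1}=0$ and $x_{n_0}=\mathbf 1/K$.
> 3. For $n=n_0,n_0+1,\dots$, spend one period as follows.
>    - Allocate $A_n=(1-n^{-2})x_n+n^{-2}\mathbf 1/K$ and observe $Z_n$.
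>    - Set $G_n=G_{n-1}+nZ_n-B$.
>    - Let $x_{n+1}$ maximize $\langle x,G_n\rangle+\gamma_{n+1}\psi(x)$ over the simplex.
>    - Set $V_n=V_{n-1}+\kappa_{n+1}$, where $\kappa_n=\bar\sigma Q(x_n)/\sqrt n$.
>    - If $V_n>F$, stop the run, double $F$, and return to step 2.

The maximizer has the form $x_{n+1,i}=(\gamma_{n+1}(L-1)/(\eta-G_{ni}))^L$, so it is found by solving for one scalar $\eta$.

**Theorem 2.** *For all $b\in[1/2,1]$, $K\ge2$, $T\ge1$ and $\mu$, Algorithm 1 satisfies*
$$R_\pi(T,\mu)\le C\Big(\sigma K^{1-b}\sqrt{L\,(T+\log K)}+\Delta_{\max}\Big).$$

The term $\Delta_{\max}$ is unavoidable in the worst case, because the first allocation is made without data.

Suppose $\sigma=1$ and $T\ge K$. Since $K^qL\le4K$, the instances in Theorem 1 have means in $[0,1]$. The minimax regret over $[0,1]^K$ is therefore $\Theta(K^{1-b}\sqrt{LT})$.

The handicaps are needed only in Section 4. Theorem 2 also holds, with the same proof, for the deterministic policy obtained by setting $B=0$.

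### 3.3 Analysis of Theorem 2

**A Single Run.** Fix a run and condition on everything before it, including $B$. Let $\mathcal F_n$ be the history through clock time $n$. Let $\tau$ be the clock time at which the run stops, truncated at $N=n_0+T-1$.

Adding a constant to all coordinates of $G_n$ does not affect the algorithm. In the analysis we may therefore subtract $\mu_{i^*}$ from every observation, which gives
$$G_n=G_{n-1}-v_n+z_n,\qquad v_{ni}=B_i+n\Delta_i,\qquad z_{ni}=nA_{ni}^{b-1}\xi_{ni}.$$
Define $\Phi_n(G)=\max_x\{\langle x,G\rangle+\gamma_n\psi(x)\}$, the maximum being over the simplex.

**Lemma 3 (Effect of the Noise).** *With $\epsilon_n=2\sigma ne^{-n/256}$,*
$$\mathbb E\big[\Phi_n(G_{n-1}+z_n)\mid\mathcal F_{n-1}\big]\le\Phi_n(G_{n-1})+n(C\kappa_n+\epsilon_n).$$

**The Budget Controls the Regret.** Define
$$\theta(y)=\min_j(B_j+y\Delta_j),\qquad \tilde v_{ni}=v_{ni}-\theta(n/2).$$
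The function $\theta$ is nondecreasing and piecewise linear, and $0\le\theta\le B_{i^*}\le F$. Taking $j=i$ in its definition shows that $\tilde v_{ni}\ge n\Delta_i/2$.

**Proposition 4.** *There is a universal $C_1\ge1$ such that, for every $F\ge F_*$ and $B\in[0,F]^K$,*
$$\mathbb E\sum_{n=n_0}^\tau\frac{\langle x_{n+1},\tilde v_n\rangle}{n}\le C_1F.\tag{2}$$
*Consequently, the expected regret of the run in its first $T$ periods is at most $2C_1F+2\Delta_{\max}$.*

**Sketch of the Proof of Proposition 4.** For each $t$, we compare the run up to time $t$ with the arm that attains $\theta(t)$. We then average these comparisons with weights $1/(t(t+1))$, which cancels the time weights $n$. What remains of the handicaps is a sum of increments of $\theta$, and this sum is at most $2F$.

**Lemma 5 (Doubling).** *Let $\bar F\ge0$ be deterministic. Suppose that, given the past, every run with budget $F\ge\bar F$ stops within its first $T$ periods with probability at most $1/4$. Then $R_\pi(T,\mu)\le C(\bar F+F_*+\Delta_{\max})$.*

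Theorem 2 follows because $V$ never exceeds $2\bar\sigma K^{1/L}\sqrt T$ within $T$ periods. Full proofs are in Appendix A.

## 4 Gap-dependent Regret Bound

For $d>0$ and $F>0$, let
$$\varphi(d,F)=\frac1d\min\Big\{\frac1{2b-1},\ \log\Big(1+\frac{Td}F\Big)\Big\},\qquad\varphi(0,F)=\frac TF.$$
This function is positive, continuous, at most $T/F$, and nonincreasing in both arguments. For $s>0$, the equation
$$F=s^2\,\big\|(\varphi(\Delta_i,F))_{i\ne i^*}\big\|_p\tag{3}$$
therefore has a unique positive solution, which we call $\Gamma_s(T,\mu)$. It is nonincreasing in each gap, and
$$\Gamma_{\bar\sigma}\le L\Gamma_\sigma,\qquad\Gamma_\sigma\le\sigma K^{1-b}\sqrt T,\qquad\Gamma_\sigma\le H(\mu):=\frac{\sigma^2}{2b-1}\|1/\Delta\|_p.\tag{4}$$

Formula (3) also locates the phase transition. An arm's contribution grows logarithmically in $T$ until $\log(1+T\Delta_i/F)$ reaches $1/(2b-1)$, and then stops growing.

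We begin with the lower bound. For $k\ne i^*$, let $\mu^{(k)}$ be $\mu$ with its $k$th mean replaced by $\mu_{i^*}+\Delta_k$. In $\mu^{(k)}$, arm $i^*$ has gap $\Delta_k$ and every other arm $j\neq k$ has gap $\Delta_j+\Delta_k$. Up to relabeling, no gap has decreased.

**Theorem 6.** *Let $\xi_{ti}\sim N(0,\sigma^2)$, and fix a policy and a horizon $T$.*

*(i) Suppose $\mu$ has a unique best arm, and the regret is at most $M$ on $\mu$ and on every $\mu^{(k)}$. Put $\lambda_k=\min\{\frac1{2b-1},\log^+\frac{T\Delta_k}{8M}\}$. Then*
$$\sigma^2\big\|(\lambda_k/\Delta_k)_{k\ne i^*}\big\|_p\le87\,M^{1-q}R_\pi(T,\mu)^q.$$

*(ii) Let $\mu$ be any instance, and put $\Gamma=\Gamma_\sigma(T,\mu)$ and $\nu=\mu+(\Gamma/T)e_{i^*}$. On at least one of the $K$ instances $\nu$ and $\nu^{(k)}$, $k\ne i^*$, the regret is at least $\Gamma/174$.*

The instances in (ii) have sorted gaps at least as large as those of $\mu$, and their largest gap is at most $2\Delta_{\max}+2\Gamma/T$. So even a policy that is told the gaps of $\mu$ as lower bounds must suffer regret of order $\Gamma$.

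### 4.1 Algorithm for the Gap-dependent Bound

Algorithm 1 matches this lower bound without being told the gaps or the horizon.

**Theorem 7.** *For all $b\in[1/2,1]$, $K\ge2$, $T\ge1$ and $\mu$, Algorithm 1 satisfies*
$$R_\pi(T,\mu)\le C\Big(\Gamma_{\bar\sigma}(T,\mu)+\Delta_{\max}+\sigma K^{1-b}\sqrt{L\log K}\Big).$$

By (4), the leading terms of Theorems 6 and 7 differ by a factor of at most $CL$. For fixed $b<1$, this factor does not depend on $K$, $T$ or the gaps. For $b\le3/4$ it is a universal constant.

**Corollary 8.** *Let $b>1/2$, and let $\mathcal P$ be the set of instances with a unique best arm and $\Delta_{\max}\le2\sigma$. In (b) and (c), let the noise be $N(0,\sigma^2)$.*

*(a) Algorithm 1 satisfies $R_\pi(\infty,\mu)\le CL\,H(\mu)$ for all $\mu\in\mathcal P$.*

*(b) Let $b<1$. If a policy satisfies $R_\pi(\infty,\cdot)\le D\,H(\cdot)$ on $\mathcal P$, then $R_\pi(\infty,\mu)\ge87^{-p}D^{1-p}H(\mu)$ for every $\mu\in\mathcal P$ with $\Delta_{\max}\le\sigma$.*

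*(c) Let $0<d\le\sigma$. Over the instances whose $K-1$ gaps all lie in $[d,2d]$, the minimax value of $R_\pi(\infty,\cdot)$ is*
$$\Theta\Big(\frac{\sigma^2LK^{2-2b}}{(2b-1)\,d}\Big),$$
*with universal constants.*

Part (b) says that the rate $H$ cannot be beaten on any of these instances without being lost on another. Part (c) shows that both $L$ and $1/(2b-1)$ are necessary in (a).

**Why Handicaps Help.** Informally, a symmetric rule spreads the whole resource over the arms that it cannot yet separate from the best. It then pays separately at each scale of gaps, and these payments can add up to more than the $\ell_p$ norm. The handicaps instead direct most of the resource to a few good arms, and the others are tested with small shares.

To make this precise, let
$$J_n=\{i\ne i^*:\ \tilde v_{ni}<v_{ni}/8\}.$$
These are the arms that nearly tie for the lead after handicapping. The set $J_n$ depends only on $B$.

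**Lemma 9 (Few Near Ties).** *Every $i\in J_n$ satisfies $n\Delta_i\le F$, and $\mathbb E|J_n|^{1/L}\le2$.*

**Proposition 10.** *There is a universal $C_2$ such that a run with budget $F\ge\max\{2F_*,\,C_2\Gamma_{\bar\sigma}(T,\mu)\}$ stops within its first $T$ periods with probability at most $1/4$.*

**Sketch of the Proof.** Lemma 9 bounds the part of $V$ due to arms in $J_n$. For the other arms, we split their contribution into a small multiple of the left side of (2) and a remainder. Summed over time and arms, the remainder is controlled by (3). Markov's inequality finishes the argument.

Theorem 7 then follows from Lemma 5. Full proofs are in Appendix B.

## 5 Conclusion

For $b\in[1/2,1]$, we have determined the minimax regret up to universal constants. The same anytime algorithm is optimal for every vector of gap lower bounds and every horizon, up to a factor $L$ and the additive terms in Theorem 7.

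Three questions remain open. When $b\to1$ and $K\to\infty$ together, the factor $L$ is necessary for equal gaps, but we have not found the exact factor for unequal gaps. When several arms are optimal, our bound grows like $\sqrt T$, and we do not prove bounded regret. Finally, the algorithm needs $b$ and $\sigma$ as inputs, and it would be useful to dispense with them.

## References

- J. Abernethy, C. Lee and A. Tewari. Fighting bandits with a new kind of smoothness. *NeurIPS*, 2015.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- F. Bachoc, N. Cesa-Bianchi, T. Cesari and R. Colomboni. Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844, 2025.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.
- H. Chen, Y. He and C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.
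- N. Chen and W. Li. Allocating divisible resources on arms with unknown and random rewards. arXiv:2306.16578, 2023. Extended abstract in *COLT*, 2023.
- Y. Dagan and K. Crammer. A better resource allocation algorithm with semi-bandit feedback. *ALT*, 2018.
- K. Eldowa, E. Esposito, T. Cesari and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. arXiv:2305.15383, 2023.
- S. Ito, T. Tsuchiya and J. Honda. Adaptive learning rate for follow-the-regularized-leader: competitive analysis and best-of-both-worlds. arXiv:2403.00715, 2024.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.
- T. Lattimore. Optimally confident UCB: improved regret for finite-armed bandits. arXiv:1507.07880, 2015a.
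- T. Lattimore. The Pareto regret frontier for bandits. arXiv:1511.00048, 2015b.
- T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 19, 2018.
- T. Lattimore, K. Crammer and C. Szepesvári. Optimal resource allocation with semi-bandit feedback. *UAI*, 2014.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- G. Montanari, C. Fiegel, C. Pla, A. Saha and V. Perchet. Learning to allocate resources with censored feedback. arXiv:2602.06565, 2026.
- J. Mourtada and S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR*, 20, 2019.
- C. Rouyer and Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*, 2020.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

## Appendix A. Proofs in Section 3

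### Proof of Theorem 1

Let $\rho=\min\{3/4,\,e^p/K\}$. Then $\rho K\ge3/2$ and $\rho^q\le eK^{-q}$. Moreover,
$$\log(\rho K)=\min\{\log(3K/4),\,p\}\ge L/10,$$
because $p\ge L/2$ and $\log(3K/4)\ge(3+\log K)/10$ for $K\ge2$. The assumption on $d$ now gives
$$\frac{Td^2\rho^q}{\sigma^2}\le\frac{eL}{64}\le\frac12\log(\rho K).\tag{A1}$$

Let $\mathbb P_0$ be the law of the process when all means are zero, and let $\mathbb P_i$ be its law under $de_i$. Put $\mathcal E_i=\{S_{Ti}>\rho T\}$. Since $\sum_iS_{Ti}=T$, we have $\sum_i\mathbb P_0(\mathcal E_i)\le1/\rho$.

Let $\tau_i$ be the largest $t\in\{0,\dots,T\}$ with $S_{ti}\le\rho T$. Include the policy's randomness in the initial history. Then $A_{t+1}$ is known at time $t$, so $\tau_i$ is a stopping time, and $\mathcal E_i=\{\tau_i<T\}$ is known at time $\tau_i$. By Hölder's inequality,
$$I_i:=\sum_{t\le\tau_i}A_{ti}^q\le T^{1-q}(\rho T)^q=T\rho^q.$$

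Under $\mathbb P_0$, the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ at time $\tau_i$ is
$$\Lambda_i=\exp\Big(\frac{dX_i}{\sigma^2}-\frac{d^2I_i}{2\sigma^2}\Big),\qquad X_i=\sum_{t\le\tau_i}A_{ti}^{1-b}\xi_{ti}.$$
The variable $\exp(2dX_i/\sigma^2-2d^2I_i/\sigma^2)$ is an exponential martingale stopped at a bounded time, so it has mean one. By (A1),
$$\mathbb E_0\Lambda_i^2\le e^{Td^2\rho^q/\sigma^2}\le(\rho K)^{1/2}.$$

Cauchy–Schwarz and Jensen's inequality give
$$\frac1K\sum_i\mathbb P_i(\mathcal E_i)\le(\rho K)^{1/4}\,\frac1K\sum_i\sqrt{\mathbb P_0(\mathcal E_i)}\le(\rho K)^{-1/4}\le(2/3)^{1/4}<0.91.$$
Hence $\mathbb P_i(\mathcal E_i^c)>0.09$ for some $i$. On $\mathcal E_i^c$ the other arms receive at least $T/4$ in total. The regret under $de_i$ is therefore at least $0.09\,Td/4\ge Td/50$. ∎

### Proof of Lemma 3

Condition on $\mathcal F_{n-1}$ and drop the time indices. Let $j$ maximize $x_j$, and put
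$$D=\Phi(G+z)-\Phi(G)-\langle x,z\rangle,\qquad w_i=\frac{x_i^{1/L}(z_i-z_j)}{\gamma}.$$
Since $\mathbb E\langle x,z\rangle=0$, it suffices to bound $\mathbb ED$.

**Step one: a deterministic bound.** The maximizer $x$ is interior. So $G_i=\eta-u_i$ for some scalar $\eta$, where $u_i=\gamma(L-1)x_i^{-1/L}$. For $y$ in the simplex, the entries of $y-x$ sum to zero, and hence
$$D=\max_y\sum_i\Big[(y_i-x_i)(z_i-z_j-u_i)+\gamma L\big(y_i^{1-1/L}-x_i^{1-1/L}\big)\Big].$$

Put $k=L-1\ge1$, and let $\mathcal G$ be the event that $w_i\le k/2$ for all $i$. For $u>0$,
$$\sup_{y\ge0}\{-uy+\gamma Ly^{1-1/L}\}=\gamma(\gamma k/u)^k.$$
Also $(z_i-z_j)/u_i=w_i/k$. On $\mathcal G$, maximizing each summand separately over $y_i\ge0$ gives
$$D\le\gamma\sum_{i\ne j}x_i^{1-1/L}h(w_i),\qquad h(w)=(1-w/k)^{-k}-1-w.$$
We have $h(0)=h'(0)=0$. For $w\le k/2$,
$$h''(w)=\frac{k+1}k(1-w/k)^{-k-2}\le8e^{2|w|}.$$
Therefore $h(w)\le4w^2e^{2|w|}$ on this range.

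**Step two: expectation on $\mathcal G$.** We have $x_i/2\le A_i\le1$ and $x_i\le x_j$. By (1), both $x_i^{1/L}A_i^{b-1}$ and $x_i^{1/L}A_j^{b-1}$ are at most $\sqrt2$. Since $n/\gamma=\sqrt{L/n}/\sigma$, each $w_i$ is sub-Gaussian with parameter
$$\omega=2\sqrt{L/n}\le1.$$
It follows that
$$\mathbb E\big[w_i^2e^{2|w_i|}\big]\le(\mathbb Ew_i^4)^{1/2}(\mathbb Ee^{4|w_i|})^{1/2}\le C\omega^2.$$
Thus $\mathbb E[D\mathbb 1_{\mathcal G}]\le C\gamma Q(x)L/n=Cn\kappa_n$.

**Step three: expectation off $\mathcal G$.** Since $k/2\ge L/4$, a union bound gives
$$\mathbb P(\mathcal G^c)\le Ke^{-Ln/128}\le Ke^{-n/64}.$$
We always have $D\le2\|z\|_\infty$. The bound $A_i\ge1/(Kn^2)$ implies $|z_i|\le\sqrt K\,n^2|\xi_i|$, so $\mathbb E\|z\|_\infty^2\le K^2n^4\sigma^2$. By Cauchy–Schwarz and $n\ge384\log K$,
$$\mathbb E[D\mathbb 1_{\mathcal G^c}]\le2\sigma n^2K^{3/2}e^{-n/128}\le n\epsilon_n.$$
Adding the two bounds proves the lemma. ∎

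### Proof of Proposition 4

All sums over $n$ start at $n_0$.

**Step one: one period.** The inequality $\psi\le LQ$ gives
$$(\gamma_{n+1}-\gamma_n)\psi(x_{n+1})\le\tfrac32(n+1)\kappa_{n+1}\le2n\kappa_{n+1}.$$
By the definition of $x_{n+1}$,
$$\begin{aligned}\Phi_{n+1}(G_n)&=\langle x_{n+1},G_{n-1}+z_n-v_n\rangle+\gamma_{n+1}\psi(x_{n+1})\\&\le\Phi_n(G_{n-1}+z_n)-\langle x_{n+1},v_n\rangle+2n\kappa_{n+1}.\end{aligned}\tag{A2}$$

**Step two: comparison at a fixed time.** Fix an integer $t\ge n_0$ and put $\tau_t=\min\{t,\tau\}$. The event $\{\tau_t\ge n\}$ belongs to $\mathcal F_{n-1}$, and $\Phi_{n_0}(0)\le\gamma_{n_0}LK^{1/L}=n_0F_*$. Summing (A2) and applying Lemma 3, we obtain
$$\mathbb E\,\Phi_{\tau_t+1}(G_{\tau_t})\le n_0F_*+\mathbb E\sum_{n\le\tau_t}\big[ng_n-\langle x_{n+1},v_n\rangle\big],$$
where $g_n=C\kappa_n+2\kappa_{n+1}+\epsilon_n$.

Let $l$ attain the minimum in $\theta(t)$. This arm is determined before the run starts. We have $\psi(e_l)=0$, and $v_{nl}\le\theta(t)$ for $n\le t$. By optional stopping,
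$$\mathbb E\,\Phi_{\tau_t+1}(G_{\tau_t})\ge\mathbb E\,G_{\tau_t,l}=-\mathbb E\sum_{n\le\tau_t}v_{nl}\ge-\mathbb E\sum_{n\le\tau_t}\theta(t).$$
Combining the last two displays gives
$$\mathbb E\sum_{n\le\tau_t}\langle x_{n+1},\tilde v_n\rangle\le n_0F_*+\mathbb E\sum_{n\le\tau_t}\big[ng_n+\theta(t)-\theta(n/2)\big].\tag{A3}$$

**Step three: averaging over $t$.** Multiply (A3) by $1/(t(t+1))$ and sum over $t\ge n_0$. All summands are nonnegative, and $\sum_{t\ge n}1/(t(t+1))=1/n$. Hence
$$\mathbb E\sum_{n\le\tau}\frac{\langle x_{n+1},\tilde v_n\rangle}n\le F_*+\mathbb E\sum_{n\le\tau}g_n+\sum_{n\ge n_0}\sum_{t\ge n}\frac{\theta(t)-\theta(n/2)}{t(t+1)}.$$

Each $\kappa_n$ is at most $F_*\le F$, so the stopping rule gives $V_\tau\le2F$. Also $\sum_n\epsilon_n\le C\sigma\le CF$. Thus $\sum_{n\le\tau}g_n\le CF$.

In the double sum, write $\theta(t)-\theta(n/2)=\int_{n/2}^t\theta'(y)\,dy$. For a given $y>0$, the coefficient of $\theta'(y)$ is at most
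$$\sum_{1\le n\le2y}\ \sum_{t\ge y}\frac1{t(t+1)}\le2y\cdot\frac1y=2.$$
The double sum is therefore at most $2\int_0^\infty\theta'(y)\,dy\le2F$. This proves (2).

**Step four: regret.** The first period of the run costs at most $\Delta_{\max}$ through $x_{n_0}$. The uniform mixing costs at most $\Delta_{\max}\sum_nn^{-2}\le\Delta_{\max}$. Hence
$$\sum_{n\le\tau}\langle A_n,\Delta\rangle\le2\Delta_{\max}+\sum_{n\le\tau}\langle x_{n+1},\Delta\rangle.$$
Since $\Delta_i\le2\tilde v_{ni}/n$, the last claim follows from (2). ∎

### Proof of Lemma 5

Let $F_m=2^mF_0$ be the budget of run $m\ge0$, and let $W=K^{1-b}\max_i|\xi_{1i}|$. The sub-Gaussian maximal inequality and (1) give
$$\mathbb EW^2\le C\sigma^2K^{2-2b}\log K\le CF_*^2.$$
Step 1 of the algorithm ensures that $F_0\ge F_*$ and $|F_0-F_*-\Delta_{\max}|\le2W$. In particular, $\Delta_{\max}\le F_m(1+2W/F_*)$ for every $m$.

Condition on the first period. By Proposition 4, the expected regret of run $m$ before the horizon, given that it starts by period $T$, is at most $C(1+W/F_*)F_m$.

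Let $m^*$ be the first index with $F_{m^*}\ge\bar F$. If run $m+1$ starts by period $T$, then run $m$ stopped within its first $T$ periods. So for $m\ge m^*$, run $m$ starts by period $T$ with probability at most $4^{-(m-m^*)}$. Therefore
$$\sum_mF_m\,\mathbb P(\text{run }m\text{ starts by period }T)\le3F_{m^*}\le6(F_0+\bar F).$$
Including the first period, the conditional regret is at most
$$\Delta_{\max}+C(1+W/F_*)(F_*+\Delta_{\max}+2W+\bar F).$$
Taking expectations and using $\mathbb EW^2\le CF_*^2$ proves the lemma. ∎

### Proof of Theorem 2

During the first $T$ periods of any run,
$$V_n\le\bar\sigma K^{1/L}\sum_{s=1}^Ts^{-1/2}\le2\bar\sigma K^{1/L}\sqrt T.\tag{A4}$$
A run whose budget is at least the right side cannot stop during those periods. Apply Lemma 5 with this value of $\bar F$, and use (1). ∎

## Appendix B. Proofs in Section 4

### Proof of Theorem 6

We use the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2). For probability measures $P,P'$ and any event $\mathcal E$,
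$$P(\mathcal E)+P'(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.$$

**Part (i).** Fix $k\ne i^*$ and put $t_k=8M/\Delta_k$. Under $\mu$, arm $k$ has gap $\Delta_k$. Under $\mu^{(k)}$, every other arm has gap at least $\Delta_k$. The first-period regrets on these two instances thus sum to at least $\Delta_k$. Hence $2M\ge\Delta_k$, and $t_k\ge4$.

For $t\le T$, let $\mathrm{KL}_t$ be the divergence between the laws of the first $t$ periods under $\mu$ and under $\mu^{(k)}$. Taking $\mathcal E=\{S_{tk}>t/2\}$, we get
$$2M\ge R_\pi(t,\mu)+R_\pi(t,\mu^{(k)})\ge\frac{t\Delta_k}4e^{-\mathrm{KL}_t}.$$
So $\mathrm{KL}_t\ge\log^+(t/t_k)$. On the other hand, the chain rule together with Hölder's and Jensen's inequalities gives
$$\mathrm{KL}_t=\frac{2\Delta_k^2}{\sigma^2}\,\mathbb E_\mu\sum_{s\le t}A_{sk}^q\le\frac{2\Delta_k^2}{\sigma^2}\,t^{1-q}(\mathbb E_\mu S_{Tk})^q.$$

Choose $t=\min\{T,\lceil t_ke^{1/(1-q)}\rceil\}$, with $t=T$ if $q=1$. Since $1-q=2b-1$, this choice satisfies
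$$\log^+(t/t_k)\ge\lambda_k,\qquad t^{1-q}\le e(2t_k)^{1-q}.$$
Substituting,
$$\frac{\sigma^2\lambda_k}{\Delta_k}\le2e(16M)^{1-q}(\Delta_k\mathbb E_\mu S_{Tk})^q\le87M^{1-q}(\Delta_k\mathbb E_\mu S_{Tk})^q.$$
Take the $\ell_p$ norm over $k$. Since $pq=1$, the last factor has norm $R_\pi(T,\mu)^q$. When $q=0$, take the maximum over $k$ instead.

**Part (ii).** Let $M$ be the largest regret on the $K$ instances. If $M>\Gamma/(8e)$ we are done, so assume otherwise.

The instance $\nu$ has a unique best arm and gaps $\Delta_k'=\Delta_k+\Gamma/T$. We have
$$\log\frac{T\Delta_k'}{8M}\ge1+\log\Big(1+\frac{T\Delta_k}\Gamma\Big).$$
Hence the numbers $\lambda_k'$ of part (i), computed for $\nu$, satisfy
$$\lambda_k'\ge\max\{1,\ \Delta_k\varphi(\Delta_k,\Gamma)\}.$$
Since $\varphi\le T/\Gamma$,
$$\Delta_k'\,\varphi(\Delta_k,\Gamma)\le\Delta_k\varphi(\Delta_k,\Gamma)+1\le2\lambda_k'.$$
Equation (3) and part (i) now give
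$$\Gamma\le2\sigma^2\|(\lambda_k'/\Delta_k')\|_p\le174M.$$
This completes the proof. ∎

### Proof of Lemma 9

Let $i\in J_n$. From $n\Delta_i/2\le\tilde v_{ni}<(B_i+n\Delta_i)/8$ we get $3n\Delta_i<B_i\le F$. This proves the first claim.

The definition of $J_n$ also gives $\theta(n/2)>\frac78v_{ni}\ge\frac78B_i$. So for every $j\ne i$,
$$B_j+\frac{n\Delta_j}2>\frac78B_i>\frac{B_i}2+\frac{n\Delta_i}2.$$
In other words, halving $B_i$ would make $i$ the unique minimizer in $\theta(n/2)$.

The density of $B_i/2$ is everywhere at most $2^L$ times the density of $B_i$, and the handicaps are independent. Therefore
$$\mathbb P(i\in J_n)\le2^L\,\mathbb P\big(i\text{ is the unique minimizer in }\theta(n/2)\big).$$
The events on the right are disjoint for different $i$. Summing gives $\mathbb E|J_n|\le2^L$, and Jensen's inequality gives $\mathbb E|J_n|^{1/L}\le2$. ∎

### Proof of Proposition 10 and Theorem 7

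Put $r=L/2$, so that $1\le r\le p$. We first record a deterministic estimate.

**Lemma 11.** *For $d\ge0$ and $F>0$, we have $\varphi(d,F)\ge\frac12\min\{T/F,\,1/d\}$ and*
$$\sum_{n=1}^{2T}n^{r-1}(F+nd)^{1-2r}\le F^{1-r}\big(6\varphi(d,F)\big)^r.$$

*Proof.* The first claim follows from $1/(2b-1)\ge1$ and $\log(1+y)\ge\frac12\min\{y,1\}$.

If $Td\le F$, the sum is at most $(2T)^rF^{1-2r}\le F^{1-r}(4\varphi)^r$.

Now suppose $y_0:=F/d<T$. The terms with $n\le y_0$ total at most $y_0^rF^{1-2r}=F^{1-r}d^{-r}$. With $n_1=\lfloor y_0\rfloor+1$, the remaining terms total at most
$$d^{1-2r}\Big(n_1^{-r}+\int_{n_1}^{2T}y^{-r}dy\Big)\le F^{1-r}d^{-r}\Big(1+\min\Big\{\frac1{r-1},\ \log\frac{2T}{y_0}\Big\}\Big).$$

Checking the two possible values of $L$ shows that $1/(r-1)\le2/(2b-1)$. Also $\log(2T/y_0)\le2\log(1+T/y_0)$. The minimum above is therefore at most $2\lambda$, where $\lambda=d\,\varphi(d,F)\ge1/2$. The whole sum is at most $F^{1-r}d^{-r}(2+2\lambda)$, and $2+2\lambda\le6\lambda\le(6\lambda)^r$. ∎

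We now prove Proposition 10. If $T\le n_0$, then (A4) gives $V_n\le2F_*\le F$ during the first $T$ periods, so the run does not stop. Assume from now on that $T>n_0$, so that $N\le2T$.

Write $\Gamma=\Gamma_{\bar\sigma}(T,\mu)$ and $\varphi_i=\varphi(\Delta_i,F)$. Suppose $F\ge\Gamma$. Monotonicity of $\varphi$ and (3) give $\bar\sigma^2\|\varphi\|_p\le\Gamma$. Either $r=p$ or $K^{1/r}\le e^2$, so
$$\bar\sigma^2\|\varphi\|_r\le e^2\Gamma.\tag{B1}$$

Expectations below include the draw of $B$. Because $Q$ omits the largest coordinate,
$$V_\tau\le\sum_{n\le\tau}\frac{\bar\sigma}{\sqrt n}\sum_{i\ne i^*}x_{n+1,i}^{1-1/L}.\tag{B2}$$

**Step one: arms in $J_n$.** By Hölder's inequality,
$$\sum_{i\in J_n}x_{n+1,i}^{1-1/L}\le|J_n|^{1/L}.$$
Let $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. By Lemma 9, $J_n$ is empty once $n>F/\Delta_{\min}$. Using Lemmas 9 and 11, the expected contribution of these arms to (B2) is at most
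$$4\bar\sigma\sqrt{\min\{2T,\,F/\Delta_{\min}\}}\le8\bar\sigma\sqrt{F\,\varphi(\Delta_{\min},F)}\le8\sqrt{F\Gamma}.$$

**Step two: the other arms.** For $x\ge0$ and $a>0$,
$$x^{1-1/L}\le ax+a^{1-L}.$$
Indeed, if the left side exceeds $ax$, then $x^{1/L}<1/a$.

Let $\delta=1/(12C_1)$ and take $a=\delta v_{ni}/(8\bar\sigma\sqrt n)$. For $i\notin J_n\cup\{i^*\}$ we have $v_{ni}/8\le\tilde v_{ni}$, and hence
$$\frac{\bar\sigma}{\sqrt n}x_{n+1,i}^{1-1/L}\le\delta\,\frac{x_{n+1,i}\tilde v_{ni}}n+\Big(\frac8\delta\Big)^{2r-1}\bar\sigma^{2r}n^{r-1}v_{ni}^{1-2r}.\tag{B3}$$
All $\tilde v_{ni}$ are nonnegative. By (2), the first terms in (B3) have expected total at most $\delta C_1F=F/12$.

The second terms depend only on $B$, so we may extend their sum to all $n\le2T$ and all $i\ne i^*$. Since $v_{ni}\ge(B_i/F)(F+n\Delta_i)$,
$$\mathbb Ev_{ni}^{1-L}\le(F+n\Delta_i)^{1-L}\int_0^1u^{1-L}\,Lu^{L-1}du=L(F+n\Delta_i)^{1-L}.$$
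By Lemma 11, (B1) and $L=2r\le e^r$, the second terms have expected total at most
$$L\Big(\frac8\delta\Big)^{2r-1}F^{1-r}\big(6\bar\sigma^2\|\varphi\|_r\big)^r\le F\Big(\frac{8000\,\Gamma}{\delta^2F}\Big)^r.$$

**Step three: conclusion.** Take $C_2=10^5/\delta^2$. When $F\ge C_2\Gamma$, the bound of step one and the last display are each at most $F/12$. Thus $\mathbb EV_\tau\le F/4$.

The run stops within its first $T$ periods exactly when $V_\tau>F$. By Markov's inequality, this has probability at most $1/4$. This proves Proposition 10.

Theorem 7 follows from Lemma 5 with $\bar F=\max\{2F_*,\,C_2\Gamma\}$. ∎

### Proof of Corollary 8

**(a)** By Theorem 7 and (4), it suffices to absorb the additive terms. On $\mathcal P$,
$$H(\mu)\ge\sigma(K-1)^q/2\ge\sigma K^q/4,$$
so $\Delta_{\max}\le8H(\mu)$. Also $\log K\le LK^{1/L}/e\le LK^{1-b}$ by (1). Hence
$$\sigma K^{1-b}\sqrt{L\log K}\le\sigma LK^q\le4LH(\mu).$$

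**(b)** Each $\mu^{(k)}$ lies in $\mathcal P$ and satisfies $H(\mu^{(k)})\le H(\mu)$. Apply Theorem 6(i) with $M=DH(\mu)$ and let $T\to\infty$. This gives
$$H(\mu)\le87\,(DH(\mu))^{1-q}R_\pi(\infty,\mu)^q,$$
which rearranges to the claim.

**(c)** The upper bound follows from (a). For the lower bound, let $M$ be the worst-case regret of a policy on the class. We may assume that $M$ is finite.

If $b\le3/4$, apply Theorem 6(i) to $\mu=de_1$. This instance and all its neighbors $\mu^{(k)}$ lie in the class. Letting $T\to\infty$ gives $M\ge H(de_1)/87$, which suffices because $L\le4$.

If $b>3/4$, then $1/(2b-1)<2$. Put $T^*=\sigma^2LK^q/(64d^2)$. When $T^*\ge1$, Theorem 1 with $T=\lfloor T^*\rfloor$ gives $M\ge dT^*/100$. When $T^*<1$, the first period alone costs at least $d/2\ge dT^*/2$ on one of the instances $de_i$. In both cases $M$ has the required order. ∎
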